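\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Maximum Likelihood Asymptotics\\ for Mixed Fractional Vasicek Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mixed fractional Vasicek process is a mean-reverting process driven by the sum of a Brownian motion and a fractional Brownian motion. Cai, Huang and Xiao obtained the strong consistency and asymptotic normality of the maximum likelihood estimators of its drift parameters. Their proof rests on earlier work involving a Laplace transform, a matrix Riccati equation and the eigenfunction asymptotics of fractional noise. This paper gives a proof that needs none of these. We write the observed information as a supremum over test functions and find its limit from the Cauchy--Schwarz inequality, the ergodic theorem and scaling. This recovers all their limit theorems for $H\in(0,1)$, $H\neq1/2$. It also gives the joint limit law for $H>1/2$, which their paper leaves open.
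\end{abstract}

\end{frontmatter}

\section{Introduction}

Volatilities and interest rates tend to return to a long term level, and they often show a memory that a Markov diffusion cannot reproduce. One way to describe both features is to add a fractional Brownian motion (fBm) $B^H$ to the noise of the Vasicek equation. The result is the mixed fractional Vasicek model
\begin{equation}\label{model}
dX_t=(\alpha-\beta X_t)\,dt+\gamma\,d\xi_t,\qquad X_0=0,
\end{equation}
where $\alpha\in\R$, $\beta,\gamma>0$, and $\xi=W+B^H$ is the mixed fractional Brownian motion (mfBm) of \cite{Ch01}. The problem is to estimate $\alpha$ and $\beta$ from the path $(X_t,\,0\le t\le T)$. As in \cite{CHX}, the Hurst parameter $H\in(0,1)\setminus\{1/2\}$ is known and $\gamma$ is normalized to $1$.

The canonical representation of mfBm found in \cite{CCK} provides a formula for the maximum likelihood estimator (MLE). For $\alpha=0$, Chigansky and Kleptsyna \cite{CK18} proved that the MLE is asymptotically normal. The hard step is to show that the observed information per unit time tends to $1/(2\beta)$. They express its Laplace transform through a matrix Riccati equation and reduce the limit to growth conditions on the first two derivatives of a martingale bracket. They then verify these conditions, separately for $H>1/2$ and $H<1/2$, with the eigenvalue and eigenfunction asymptotics of \cite{CK18b}. Cai, Huang and Xiao \cite{CHX} treated the full model \eqref{model}. They combine the results of \cite{CK18} with estimates of the terms produced by $\alpha$, and use a Laplace transform limit from \cite{Ma16} for strong consistency. The later survey \cite[Section 2.2]{CK24} still presents the proof of \cite{CK18}. It observes that Whittle's formula predicts the value $1/(2\beta)$, and explains why this prediction is hard to justify in continuous time.

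This paper proves Theorems 3.1--3.5 of \cite{CHX} without using any result of \cite{CHX,CK18,CK18b,Ma16}. The observed information is a supremum over test functions, and the kernel of the canonical representation does not appear in this supremum. The Cauchy--Schwarz inequality bounds it from above. Testing against a moving average of the observed path gives the matching lower bound. The moving average can be chosen with integral zero, so the lower bound also shows that an unknown mean costs no information about $\beta$ in the limit. This argument is pathwise and is the same for all $H$.

The ideas combined here are classical. The supremum is the reproducing kernel norm used by Parzen \cite{Pa61}. For a constant function it amounts to the best linear unbiased estimation of a mean, studied by Grenander \cite{Gr50}. The comparison of an inverse covariance form with an integral of the periodogram goes back to Whittle \cite{Wh53}, and Hannan \cite{Ha73} treated it by the ergodic theorem in discrete time.

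Section \ref{sec:prelim} lists the facts about mfBm that we use. Section \ref{sec:est} defines the estimators and states the theorems, and Section \ref{sec:proofs} derives them from four lemmas, which are proved in the Appendix. Unless stated otherwise, limits are taken as $T\to\infty$. The arrows $\xrightarrow{a.s.}$ and $\xrightarrow{d}$ stand for almost sure convergence and convergence in law. We write $\widehat h(\lambda)=\int e^{i\lambda t}h(t)\,dt$. Functions on an interval are extended by zero, and integrals without limits are over $\R$.

\section{Preliminaries}\label{sec:prelim}

We recall the Wiener integral with respect to mfBm, its fundamental martingale and the associated stationary process.

\begin{defn}
An mfBm is a process $\xi_t=W_t+B^H_t$, $t\in\R$, where $W$ is a two-sided Brownian motion and $B^H$ is an independent continuous centered Gaussian process with covariance $\frac12(|t|^{2H}+|s|^{2H}-|t-s|^{2H})$. We let $\mathcal F^\xi_t$ be the completed $\sigma$-field generated by $(\xi_s,\,0\le s\le t)$.
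\end{defn}

For a real step function $h$, the spectral representation of fBm (see \cite{PT00}) shows that $\int h\,d\xi$ has variance
\begin{equation}\label{sigma}
\sigma^2(h)=\frac1{2\pi}\int|\widehat h(\lambda)|^2\phi(\lambda)\,d\lambda,
\qquad
\phi(\lambda)=1+\Gamma(2H+1)\sin(\pi H)\,|\lambda|^{1-2H}.
\end{equation}
Since $\phi\ge1$, we have $\sigma(h)\ge\|h\|_{L^2}$, and the real functions $h\in L^2(\R)$ with $\sigma(h)<\infty$ form a Hilbert space. Let $\mathcal H_T$ be the closure in this space of the step functions on $[0,T]$. The Wiener integral $h\mapsto\int h\,d\xi$ is an isometry from $\mathcal H_T$ onto the closed linear span $\mathcal G_T$ of $(\xi_t,\,0\le t\le T)$.

Every $h\in C^1[0,T]$ belongs to $\mathcal H_T$. Indeed, its step approximations $h_n$ converge uniformly and have uniformly bounded variation. Thus $\widehat h_n\to\widehat h$ pointwise with $|\widehat h_n(\lambda)|\le C/(1+|\lambda|)$, and dominated convergence gives $\sigma(h_n-h)\to0$. For $H>1/2$ we also have
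\begin{equation}\label{timedomain}
\sigma^2(h)=\|h\|_{L^2}^2+H(2H-1)\iint h(s)h(r)|s-r|^{2H-2}\,dr\,ds.
\end{equation}
The function $|s|^{2H-2}$ is locally integrable, so $\mathcal H_T=L^2(0,T)$ in this case.

The next result concerns a fixed time interval and is needed already to write down the MLE.

\begin{lem}[{\cite[Theorem 2.4]{CCK}}]\label{canonical}
The process $M_t=\E(W_t\mid\mathcal F^\xi_t)$ is a continuous Gaussian martingale that generates the filtration $(\mathcal F^\xi_t)$. There is a deterministic kernel $g$ such that
\begin{equation}\label{M}
M_t=\int_0^tg(s,t)\,d\xi_s,\qquad m_t:=\langle M\rangle_t=\int_0^tg(s,t)\,ds,
\end{equation}
and $m$ is strictly increasing.
\end{lem}

As a Gaussian conditional expectation, $M_t$ lies in $\mathcal G_t$, so $g(\cdot,t)\in\mathcal H_t$. We will need no estimate of $g$.

Finally, put $Y_t=\int_{-\infty}^te^{-\beta(t-s)}\,d\xi_s$. By \cite[Section 2]{CKM03}, applied to $W$ and to $B^H$, this is a continuous stationary centered Gaussian solution of $dY_t=-\beta Y_t\,dt+d\xi_t$, with covariance
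\begin{equation}\label{mu}
\rho(s)=\E Y_0Y_s=\int e^{i\lambda s}\mu(d\lambda),
\qquad
\mu(d\lambda)=\frac{\phi(\lambda)}{2\pi(\beta^2+\lambda^2)}\,d\lambda.
\end{equation}
A stationary Gaussian process whose spectral measure has no atoms is ergodic \cite{Ma49}, so $Y$ is ergodic. The constant $1/(2\beta)$ will come from the identity
\begin{equation}\label{whittle}
\int\frac{d\mu}{\phi}=\frac1{2\pi}\int\frac{d\lambda}{\beta^2+\lambda^2}=\frac1{2\beta}.
\end{equation}

\section{The estimators and their asymptotic behavior}\label{sec:est}

Transform the observations by setting
\[
Z_t=\int_0^tg(s,t)\,dX_s,\qquad Q_t=\frac{d}{dm_t}\int_0^tg(s,t)X_s\,ds.
\]
By \eqref{model} and \eqref{M},
\begin{equation}\label{Z}
dZ_t=(\alpha-\beta Q_t)\,dm_t+dM_t.
\end{equation}
The log-likelihood of a candidate value $(\alpha',\beta')\in\R^2$ is (see \cite[Corollary 2.9]{CCK})
\begin{equation}\label{loglik}
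\Lambda_T(\alpha',\beta')=\int_0^T(\alpha'-\beta'Q_t)\,dZ_t-\frac12\int_0^T(\alpha'-\beta'Q_t)^2\,dm_t.
\end{equation}
The estimators of \cite{CHX} are the maximizers of this quadratic function. We put
\[
v_H=\frac{2H\,\Gamma(H+1/2)\,\Gamma(3-2H)}{\Gamma(3/2-H)}.
\]

\subsection{One unknown parameter}

When $\beta$ is known, let $\tilde\alpha_T$ maximize $\Lambda_T(\cdot,\beta)$. When $\alpha$ is known, let $\tilde\beta_T$ maximize $\Lambda_T(\alpha,\cdot)$.

\begin{thm}\label{th:one}
If $H>1/2$, then
\[
T^{1-H}(\tilde\alpha_T-\alpha)\xrightarrow{d}\mathcal N(0,v_H),\qquad
\sqrt T(\tilde\beta_T-\beta)\xrightarrow{d}\mathcal N(0,2\beta).
\]
If $H<1/2$, then
\[
\sqrt T(\tilde\alpha_T-\alpha)\xrightarrow{d}\mathcal N(0,1),\qquad
\sqrt T(\tilde\beta_T-\beta)\xrightarrow{d}\mathcal N\Big(0,\frac{2\beta^2}{2\alpha^2+\beta}\Big).
\]
\end{thm}

\subsection{Two unknown parameters}

Let $(\hat\alpha_T,\hat\beta_T)$ maximize $\Lambda_T$ over $\R^2$.

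\begin{thm}\label{th:large}
If $H>1/2$, then
\[
\begin{pmatrix}T^{1-H}(\hat\alpha_T-\alpha)\\ \sqrt T(\hat\beta_T-\beta)\end{pmatrix}
\xrightarrow{d}\mathcal N\left(\mathbf 0,\begin{pmatrix}v_H&0\\0&2\beta\end{pmatrix}\right).
\]
\end{thm}

\begin{thm}\label{th:small}
If $H<1/2$, then
\[
\sqrt T\begin{pmatrix}\hat\alpha_T-\alpha\\ \hat\beta_T-\beta\end{pmatrix}\xrightarrow{d}\mathcal N(\mathbf 0,\Sigma),
\qquad
\Sigma=\begin{pmatrix}1+\frac{2\alpha^2}{\beta}&2\alpha\\2\alpha&2\beta\end{pmatrix}
=\begin{pmatrix}1&-\frac\alpha\beta\\-\frac\alpha\beta&\frac1{2\beta}+\frac{\alpha^2}{\beta^2}\end{pmatrix}^{-1}.
\]
\end{thm}

All four estimators are also strongly consistent.

\begin{thm}\label{th:strong}
For every $H\in(0,1)\setminus\{1/2\}$, the estimators $\hat\alpha_T$ and $\tilde\alpha_T$ converge almost surely to $\alpha$, and $\hat\beta_T$ and $\tilde\beta_T$ converge almost surely to $\beta$.
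\end{thm}

\begin{rem}
These statements contain Theorems 3.1--3.5 of \cite{CHX}. For $H>1/2$ that paper gives the two marginal laws, and its Remark 2 leaves the joint law open. For the model driven by fBm alone, the joint law was found by Lohvinenko and Ralchenko \cite{LR19}.
\end{rem}

\begin{rem}
The longer analysis of \cite{CK18} also yields the asymptotics of $dm_t/dt$ and, for $\alpha=0$, convergence of the moments of the normalized error. The theorems above neither assert nor require these facts.
\end{rem}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{The estimation errors}

Put $\kappa=\alpha/\beta$ and $N_t=\int_0^t(\kappa-Q_s)\,dM_s$. Let $J_t$ be the $2\times2$ bracket matrix of the continuous local martingale $S_t=(M_t,N_t)^\top$, and let
\[
D_T=\operatorname{diag}\big(\sqrt{m_T},\sqrt{T/(2\beta)}\big),\qquad A_T=D_T^{-1}J_TD_T^{-1},\qquad \zeta_T=D_T^{-1}S_T.
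\]
The matrix $D_T$ is deterministic. In the Appendix we show that $J_T$ is almost surely positive definite, and Lemmas \ref{lem:scaling} and \ref{lem:info} give
\begin{equation}\label{facts}
A_T\xrightarrow{a.s.}I,\qquad
\frac{T^{2-2H}}{m_T}\to v_H\quad(H>1/2),\qquad
\frac T{m_T}\to1\quad(H<1/2).
\end{equation}

The first limit implies, by the usual martingale argument, that
\begin{equation}\label{clt}
\zeta_T\xrightarrow{d}\mathcal N(\mathbf 0,I).
\end{equation}
Indeed, fix a unit vector $e$. The Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY}, applied to $t\mapsto e^\top D_T^{-1}S_t$, gives $e^\top\zeta_T=B^{(T)}(\tau_T)$. Here $B^{(T)}$ is a standard Brownian motion and $\tau_T=e^\top A_Te\to1$ almost surely. The law of $B^{(T)}$ does not depend on $T$ and its paths are continuous, so $B^{(T)}(\tau_T)-B^{(T)}(1)\to0$ in probability. The Cram\'er--Wold device gives \eqref{clt}.

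Now use the coordinates $y=\beta'-\beta$ and $x=\alpha'-\alpha-\kappa y$. Then
\[
\alpha'-\beta'Q_t=(\alpha-\beta Q_t)+x+y(\kappa-Q_t),
\]
and \eqref{Z} and \eqref{loglik} give
\begin{equation}\label{quad}
\Lambda_T(\alpha',\beta')-\Lambda_T(\alpha,\beta)=(x,y)S_T-\tfrac12(x,y)J_T(x,y)^\top.
\end{equation}
The maximum is attained at $J_T^{-1}S_T=D_T^{-1}\eta_T$, where $\eta_T=A_T^{-1}\zeta_T$. Therefore
\begin{equation}\label{err2}
\hat\alpha_T-\alpha=\frac{\eta_{T,1}}{\sqrt{m_T}}+\kappa\sqrt{\frac{2\beta}T}\,\eta_{T,2},\qquad
\hat\beta_T-\beta=\sqrt{\frac{2\beta}T}\,\eta_{T,2}.
\end{equation}
By \eqref{facts} and \eqref{clt}, $\eta_T$ converges in law to a standard normal vector $(\eta_1,\eta_2)^\top$.

Maximizing \eqref{quad} on the lines $y=0$ and $x=-\kappa y$ gives, respectively,
\begin{equation}\label{err1}
\tilde\alpha_T-\alpha=\frac{\zeta_{T,1}}{\sqrt{m_T}},\qquad
\tilde\beta_T-\beta=\frac1{\sqrt T}\,\frac{c_T^\top\zeta_T}{c_T^\top A_Tc_T},\qquad\text{where }
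c_T=\begin{pmatrix}-\kappa\sqrt{m_T/T}\\ 1/\sqrt{2\beta}\end{pmatrix}.
\end{equation}

\subsection{Proof of Theorem \ref{th:one}}

The limits for $\tilde\alpha_T$ follow at once from \eqref{facts}, \eqref{clt} and \eqref{err1}. By \eqref{facts}, $c_T$ tends to a vector $c$ with $|c|^2=1/(2\beta)$ if $H>1/2$, and $|c|^2=\kappa^2+1/(2\beta)$ if $H<1/2$. Hence $\sqrt T(\tilde\beta_T-\beta)\xrightarrow{d}\mathcal N(0,|c|^{-2})$, as claimed. \qed

\subsection{Proof of Theorems \ref{th:large} and \ref{th:small}}

Insert \eqref{facts} into \eqref{err2}. If $H>1/2$, then $T^{1-H}/\sqrt T\to0$, and the normalized errors converge jointly to $(\sqrt{v_H}\,\eta_1,\sqrt{2\beta}\,\eta_2)$. If $H<1/2$, they converge jointly to $(\eta_1+\kappa\sqrt{2\beta}\,\eta_2,\sqrt{2\beta}\,\eta_2)$, whose covariance matrix is $\Sigma$. \qed

\subsection{Proof of Theorem \ref{th:strong}}

Each of $M$ and $N$ is a Brownian motion evaluated at its own bracket. By \eqref{facts}, both brackets are almost surely asymptotic to a constant times a positive power of $T$. The law of the iterated logarithm therefore gives $|\zeta_T|=O(\sqrt{\log\log T})$ almost surely. The same bound holds for $\eta_T$, since $A_T\to I$. By \eqref{err2} and \eqref{err1}, all four errors are almost surely $O\big((m_T^{-1/2}+T^{-1/2})\sqrt{\log\log T}\big)$, which tends to zero. \qed

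\section{Appendix: Auxiliary results}

It remains to prove \eqref{facts}. The first lemma removes the kernel $g$ from the problem.

\begin{lem}\label{lem:sup}
For every continuous $f:[0,T]\to\R$, the derivative $Q^f_t=\frac d{dm_t}\int_0^tg(s,t)f(s)\,ds$ exists in the Radon--Nikodym sense, and
\begin{equation}\label{sup}
\|f\|_T^2:=\int_0^T(Q^f_t)^2\,dm_t=\sup_{h\in\mathcal H_T\setminus\{0\}}\frac{\big(\int_0^Thf\,dt\big)^2}{\sigma^2(h)}.
\end{equation}
\end{lem}

\begin{proof}
The map $\psi\mapsto\int_0^T\psi\,dM$ is an isometry from $L^2([0,T],dm)$ into $\mathcal G_T$. An element of $\mathcal G_T$ orthogonal to its range is, by Gaussianity, independent of $(M_t,\,t\le T)$. By Lemma \ref{canonical} it is then independent of itself, so it is zero. Thus the isometry is onto.

The linear functional $\ell\big(\int h\,d\xi\big)=\int_0^Thf\,dt$ is bounded on $\mathcal G_T$, because $\sigma(h)\ge\|h\|_{L^2}$. Its squared norm is the supremum in \eqref{sup}. By the Riesz theorem there is $q\in L^2([0,T],dm)$ such that
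\[
\ell\Big(\int_0^T\psi\,dM\Big)=\int_0^T\psi q\,dm\quad\text{for all }\psi,\qquad\|\ell\|^2=\int_0^Tq^2\,dm.
\]
Taking $\psi=\mathbf 1_{[0,t]}$ and using \eqref{M}, we get $\int_0^tg(s,t)f(s)\,ds=\int_0^tq\,dm$. Hence $q=Q^f$.
\end{proof}

Write $(\cdot,\cdot)_T$ for the inner product associated with $\|\cdot\|_T$, and put
\[
U_t=\kappa-X_t.
\]
By \eqref{M} we have $Q^1=1$, and so $Q^U=\kappa-Q$. Thus $J_T$ is the Gram matrix of the functions $1$ and $U$:
\begin{equation}\label{gram}
J_T=\begin{pmatrix}\|1\|_T^2&(1,U)_T\\(1,U)_T&\|U\|_T^2\end{pmatrix},\qquad\|1\|_T^2=m_T.
\end{equation}
By \eqref{sup}, $\|f\|_T=0$ only if $f=0$ on $[0,T]$. Since $U$ is almost surely not constant there, $J_T$ is almost surely positive definite.

The growth of $m_T$ is known \cite[Section 3]{CK18}. With \eqref{sup}, it follows directly from the rescaling to $[0,1]$ used in that paper.

\begin{lem}\label{lem:scaling}
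If $H<1/2$, then $T/m_T\to1$. If $H>1/2$, then $T^{2-2H}/m_T\to v_H$.
\end{lem}

\begin{proof}
By \eqref{sup}, $1/m_T$ is the infimum of $\sigma^2(h)$ over $h\in\mathcal H_T$ with $\int h=1$. Substituting $h(t)=T^{-1}u(t/T)$ in \eqref{sigma} gives
\[
\frac1{m_T}=\inf\Big\{T^{-1}\|u\|_{L^2}^2+T^{2H-2}b(u,u):\ u\in\mathcal H_1,\ \int u=1\Big\},
\]
where $b$ is the nonnegative symmetric bilinear form with $b(u,u)=\sigma^2(u)-\|u\|_{L^2}^2$. For any finite nonnegative functions $F$ and $G$ on a set, $\inf(F+\varepsilon G)\to\inf F$ as $\varepsilon\downarrow0$.

If $H<1/2$, this gives $T/m_T\to\inf\|u\|_{L^2}^2=1$, the infimum being attained at $u=1$.

If $H>1/2$, it gives $T^{2-2H}/m_T\to\inf b(u,u)$. To evaluate this constant we use the classical beta integral (see \cite[Section 2]{NVV})
\[
\int_0^1\big(r(1-r)\big)^{1/2-H}|s-r|^{2H-2}\,dr=\Gamma(H-\tfrac12)\Gamma(\tfrac32-H),\qquad0<s<1.
\]
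The function $w(r)=\Gamma(3-2H)\Gamma(\frac32-H)^{-2}(r(1-r))^{1/2-H}$ belongs to $L^2(0,1)=\mathcal H_1$ and has integral $1$. By \eqref{timedomain} and the beta integral, $b(u,w)=v_H$ whenever $\int u=1$. For such $u$ we get $b(u,u)=v_H+b(u-w,u-w)$, so the infimum is $v_H$.
\end{proof}

For $a\ge0$ and $T>2a$, define the truncated path and its periodogram by
\[
U^{a,T}=U\mathbf 1_{[a,T-a]},\qquad
\mu_{a,T}(d\lambda)=\frac1{2\pi T}\big|\widehat{U^{a,T}}(\lambda)\big|^2\,d\lambda.
\]
The next lemma is the ergodic theorem in spectral form.

\begin{lem}\label{lem:period}
Almost surely, $\int F\,d\mu_{a,T}\to\int F\,d\mu$ for every $a\ge0$ and every bounded continuous $F$.
\end{lem}

\begin{proof}
Birkhoff's theorem gives $T^{-1}\int_0^TY_tY_{t+s}\,dt\xrightarrow{a.s.}\rho(s)$ for each $s\ge0$. By Fubini's theorem, there is an event of probability one on which this holds for $s=0$ and for almost every $s>0$. We work on that event.

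Since $dU_t=-\beta U_t\,dt-d\xi_t$, the function $U_t+Y_t=(\kappa+Y_0)e^{-\beta t}$ lies in $L^2(0,\infty)$. By the Cauchy--Schwarz inequality, the same limits therefore hold with $U$ in place of $Y$. For $T>2a+|s|$, Plancherel's identity gives
\[
\int e^{i\lambda s}\mu_{a,T}(d\lambda)=\frac1T\int_a^{T-a-|s|}U_tU_{t+|s|}\,dt.
\]
This tends to $\rho(s)$ for $s=0$ and for almost every $s$. In particular the total masses converge, and they bound the Fourier transforms. Fourier inversion and dominated convergence now prove the claim for $F\in C_c^\infty(\R)$. Because the total masses converge, it extends to all bounded continuous $F$.
\end{proof}

The last lemma is the main step.

\begin{lem}\label{lem:info}
Almost surely,
\[
\frac{\|U\|_T^2}T\to\frac1{2\beta}\qquad\text{and}\qquad\frac{(1,U)_T^2}{T\,m_T}\to0.
\]
Equivalently, by \eqref{gram}, $A_T\xrightarrow{a.s.}I$.
\end{lem}

\begin{proof}
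We work on the event of Lemma \ref{lem:period}. Since $\min_{c\in\R}\|U-c\|_T^2=\|U\|_T^2-(1,U)_T^2/m_T$, both limits follow from the two bounds
\begin{equation}\label{sandwich}
\limsup_{T\to\infty}\frac1T\|U\|_T^2\le\frac1{2\beta}\le\liminf_{T\to\infty}\frac1T\min_{c\in\R}\|U-c\|_T^2.
\end{equation}

\emph{Upper bound.} For $h\in\mathcal H_T$, Plancherel's identity and the Cauchy--Schwarz inequality give
\[
\Big(\int_0^ThU\,dt\Big)^2\le\sigma^2(h)\cdot T\int\frac{d\mu_{0,T}}\phi.
\]
The function $1/\phi$ extends to a bounded continuous function on $\R$. So \eqref{sup}, Lemma \ref{lem:period} and \eqref{whittle} give the first inequality in \eqref{sandwich}.

\emph{Lower bound.} Call a real function $k\in C_c^\infty(\R)$ admissible if $\int k=0$. Fix such a $k$, choose $a$ so that $k$ vanishes outside $[-a,a]$, and set
\[
h=k*U^{a,T}.
\]
This function is smooth and vanishes outside $[0,T]$, so $h\in\mathcal H_T$. Also $\int h=0$. Formula \eqref{sup} is a deterministic identity, so we may use this path-dependent test function in it. For every $c\in\R$ we obtain
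\[
\|U-c\|_T^2\ge2\int_0^Th\,(U-c)\,dt-\sigma^2(h)=2\int hU^{0,T}\,dt-\sigma^2(h).
\]
Replacing $U^{0,T}$ by $U^{a,T}$ changes the last integral by $o(T)$. This follows from the Cauchy--Schwarz inequality, because
\[
\|h\|_{L^2}^2\le\|k\|_{L^1}^2\,T\mu_{a,T}(\R)=O(T),\qquad
\|U^{0,T}-U^{a,T}\|_{L^2}^2=T\big(\mu_{0,T}(\R)-\mu_{a,T}(\R)\big)=o(T).
\]
Since $\widehat h=\widehat k\,\widehat{U^{a,T}}$, Plancherel's identity and \eqref{sigma} now give
\[
\frac1T\min_c\|U-c\|_T^2\ge\int\big(2\operatorname{Re}\widehat k-\phi|\widehat k|^2\big)\,d\mu_{a,T}+o(1).
\]
The integrand is bounded and continuous, because $\widehat k$ decreases rapidly at infinity and $\widehat k(\lambda)=O(|\lambda|)$ at the origin. Apply Lemma \ref{lem:period}, complete the square and use \eqref{whittle}:
\begin{equation}\label{square}
\liminf_{T\to\infty}\frac1T\min_c\|U-c\|_T^2\ge\frac1{2\beta}-\int\big|\phi^{1/2}\widehat k-\phi^{-1/2}\big|^2\,d\mu.
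\end{equation}

It remains to make the last integral arbitrarily small. The functions $v\in L^2(\mu)$ with $v(-\lambda)=\overline{v(\lambda)}$ form a real Hilbert space under the inner product $\int v_1\overline{v_2}\,d\mu$. This space contains $\phi^{-1/2}$, so it suffices to show that its subspace $\{\phi^{1/2}\widehat k:\ k\text{ admissible}\}$ is dense. Let $v$ be orthogonal to the subspace, and fix an admissible $k\ne0$. All translates of $k$ are admissible, so
\[
\int e^{i\lambda s}\,\phi^{1/2}\,\widehat k\,\overline v\,d\mu=0\qquad\text{for all }s\in\R.
\]
By uniqueness of Fourier transforms, $\phi^{1/2}\widehat k\,\overline v=0$ holds $\mu$-almost everywhere. The entire function $\widehat k$ has isolated zeros and $\mu$ has no atoms, so $v=0$. This proves the density, and \eqref{square} gives the second inequality in \eqref{sandwich}.
\end{proof}

\end{document}
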